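# A metric on clauses that extends the distance between atoms and is compatible with Plotkin's lgg

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalisation is distance-based when it covers the objects that lie between the examples. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana showed that Plotkin's *lgg* is a minimal distance-based generalisation operator (*mg* operator) for atoms under the distance of Ramon, Bruynooghe and Van Laer, but not for clauses under the matching distance. We extend their positive result to clauses by constructing a different metric. It is defined on all clauses up to θ-equivalence and agrees on unit clauses with the distance between atoms (with predicate symbols counted in the size). Under it, $lgg(A,B)$ is the most general clause between $A$ and $B$. Hence the *lgg* of two clauses is an *mg* operator among all logic programs. The *lgg* of any finite set is an *mg* operator among single clauses, provided that coverage is by subsumption or the examples are non-recursive. The metric can be approximated to any fixed additive precision in polynomial time. We also show that, given a binary predicate, a binary function symbol and two constants, no such extension is monotone along generality chains.

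## 1 Introduction

Learning from structured data relies on two tools that are usually designed separately. Distances decide which examples belong together, and generalisation operators describe what those examples share. The description only explains the grouping if the two tools agree. Estruch et al. [5, 6, 7] made this precise by asking that a pattern cover the objects lying between the examples, and that it be minimal subject to this condition.

For first-order data, three results are given in [6]. Plotkin's *lgg* [14] is an *mg* operator for atoms under the distance $d_a$ of [16]. It is not distance-based when $d_a$ is extended to clauses by optimal matchings [15]. Finally, a union taken over all optimal matchings is an *mg* operator relative to a nerve, that is, to a graph saying which examples are compared.

This last operator needs a bound on the size of atoms, can return $n!$ clauses for two examples with $n$ literals, and never shares a variable between literals. For instance, from $A=\{p(a),q(a)\}$ and $B=\{p(b),q(b)\}$ it obtains $\{p(X),q(Y)\}$ instead of $\{p(X),q(X)\}$. The distance forces this loss, since it places $\{p(a),q(b)\}$ between $A$ and $B$.

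In this paper we show that these drawbacks disappear if $d_a$ is extended in another way. We construct a metric on all clauses that coincides with $d_a$ on atoms and has two properties: $lgg(A,B)$ lies between $A$ and $B$, and it subsumes every clause between them. The theorem of [6] for atoms becomes a special case of a theorem for clauses. The *mg* operator relative to a nerve then has one clause per edge, keeps shared variables, and is computed in polynomial time.

Distances have often been derived from a generality order. The usual method chooses a size function and adds up the size lost in passing from two objects to their least generalisation. It belongs to the theory of metrics on ordered sets [11], and is used in learning in [16, 10, 4]. Distances can also be based on the properties or hypotheses that separate two examples [13, 17], or on the Hausdorff construction [9]; see [12] for a survey. If agreement with $d_a$ is not required, the first two ideas readily give our two properties (Proposition 4). If it is required, we prove that in general no size function works, and that no monotone metric does (Proposition 3). We know of no earlier extension of $d_a$ with both properties.

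Section 2 fixes the notation and Section 3 recalls the framework. Section 4 constructs the metric and derives the *mg* operators. Section 5 studies monotone distances, and Section 6 lists some open questions. The auxiliary propositions are proved in the Appendix.

## 2 Preliminaries

We fix a finite or countable signature and a standard binary encoding of expressions, with terms written out in full. A literal is treated as an expression whose head is a signed predicate symbol. A clause is a finite set of literals. It is *non-recursive* if no predicate occurs in it with both signs.

We write $A\preceq B$ ($A$ *subsumes* $B$) if $A\theta\subseteq B$ for some substitution $\theta$. Let $\mathcal C$ be the set of clauses modulo mutual subsumption. We abbreviate $lgg(A,B)$ to $A\wedge B$. This clause consists of the literals $lgg(l,l')$ for $l\in A$ and $l'\in B$ with the same signed predicate, where each disagreeing pair of terms is replaced by the same variable throughout. Plotkin [14] proved that $G\preceq A\wedge B$ iff $G\preceq A$ and $G\preceq B$.

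Let $\mathcal U\subseteq\mathcal C$ consist of the classes of unit clauses and of the empty clause $\square$. It is closed under $\wedge$. We identify a literal with its unit clause. The clause $\square$ plays the role of the artificial most general atom in [6].

As in [6, 16], distances are pairs of numbers, added componentwise and ordered lexicographically. For a literal $a$, let $size(a)=(F,V)$. Here $F$ counts the occurrences of non-variable symbols, and $V$ is the sum of the squared numbers of occurrences of the variables. Put $size(\square)=(0,1)$. The distance on $\mathcal U$ is

$$d_a(a,b)=size(a)+size(b)-2\,size(a\wedge b).$$

We count the predicate symbol in $F$, whereas the worked example in [6] does not. This changes no distance between literals with the same signed predicate. Without it, $p(X)$ and $q(X)$ would be at distance zero.

## 3 Minimal distance-based generalisation operators

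An element $z$ of a metric space is *between* $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. A pattern $p$ denotes a subset $Set(p)$ of the space. A *nerve* of a finite non-empty set $E$ is a connected graph with vertex set $E$. The next two definitions follow [6], in the form used there for first-order data.

**Definition 1 (Distance-based pattern)** A pattern $p$ is *distance-based for $E$ along a nerve $N$* if $Set(p)$ contains $E$ and every element between two neighbours in $N$. It is *distance-based for $E$* if this holds for some nerve.

**Definition 2 (mg operator)** Given a pattern language and a cost function $k(E,p)$, an *mg operator* maps each $E$ to a distance-based pattern of minimum cost. It is *relative to a nerve* if a nerve is prescribed for each $E$ and only patterns that are distance-based along it are compared.

In [6], the space and the sets $Set(p)$ must also be connected, at resolution $(2,0)$ in the first-order case. A set is *$(2,0)$-connected* if any two of its elements are joined, inside the set, by finitely many steps of length at most $(2,0)$. This will hold for all our patterns.

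A cost is *monotone* if $E\subseteq Set(p)\subseteq Set(p')$ implies $k(E,p)\le k(E,p')$. A pattern $p$ is *least* in a family if $Set(p)\subseteq Set(p')$ for every $p'$ in the family. A least pattern minimises every monotone cost.

Definition 1 can hold for the uninteresting reason that nothing lies strictly between two objects. We therefore ask for more.

**Definition 3 (Compatible metric)** A metric on $\mathcal C$ is *compatible with the lgg* if, for all $A,B\in\mathcal C$:

- **(C1)** $A\wedge B$ is between $A$ and $B$;
- **(C2)** $A\wedge B$ subsumes every clause between $A$ and $B$.

## 4 Minimal distance-based generalisations for clauses

We first define the metric, then fix the patterns and their cost, and finally determine the *mg* operators.

### 4.1 The metric space

The construction has two levels. The first compares finite summaries of clauses, and the second separates the clauses that these summaries confuse. The summaries adapt the familiar description of a term by paths and path equalities (see [1]).

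Our positions record the symbols along their path. A literal occurs at position $\varepsilon$. If $f(t_1,\dots,t_n)$ occurs at $u$, then $t_i$ occurs at $u(f,i)$. We write $l|_u$ for the expression at position $u$ of $l$.

**Definition 4 (Profile)** A clause $C$ has the *mark* $\langle u,f\rangle$ if one of its literals has an expression with head $f$ at $u$. It has the *link* $(u,v)$ if $l|_u=l'|_v$ for some $l,l'\in C$, possibly equal. Every clause, including $\square$, has the link $(\varepsilon,\varepsilon)$. Marks and links are called *facts*. The *profile* $T(C)$ is the set of facts of $C$. A profile is *atomic* if it equals $T(a)$ for some $a\in\mathcal U$.

For a profile $X$, let $P(X)$ be its set of marks and $\Lambda(X)$ its set of links. Its positions are the $u$ with $(u,u)\in X$. A *leaf* is a position without a mark. Let $L(X)$ be the set of links of $X$ whose two ends are leaves, and put

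$$s(X)=(|P(X)|,|L(X)|).$$

Proposition 5 (see Appendix) shows that $T$ is well defined on $\mathcal C$, that $T(A\wedge B)=T(A)\cap T(B)$, and that $s(T(a))=size(a)$ on $\mathcal U$.

Atomic profiles can be recognised locally. A *rule* is an instance of one of the following schemes, where $\bot$ belongs to no profile.

- **(R1)** $\langle u,f\rangle,\langle u,g\rangle\Rightarrow\bot$, for $f\ne g$.
- **(R2)** $(u,v),(v,v')\Rightarrow(u,v')$.
- **(R3)** $(u,v),\langle u,f\rangle\Rightarrow\langle v,f\rangle$.
- **(R4)** $(u,v),\langle u,f\rangle\Rightarrow(u(f,i),v(f,i))$, for an argument $i$ of $f$.
- **(R5)** $\langle u,f\rangle,\langle v,f\rangle$, and $(u(f,i),v(f,i))$ for all arguments $i$ of $f$ $\Rightarrow(u,v)$.

A profile *violates* a rule if it contains the premises but not the conclusion. By Proposition 6, a profile is atomic iff it violates no rule.

For a fact or a written clause $x$, let $\nu(x)$ be the integer whose binary expansion is 1 followed by the code of $x$. For a fact $\varphi$, put

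$$\omega(\varphi)=\frac1{\nu(\varphi)(\nu(\varphi)+1)},\qquad
\mu(\varphi)=\begin{cases}(1,-4\nu(\varphi))&\text{if }\varphi\text{ is a mark},\\(0,\omega(\varphi))&\text{if }\varphi\text{ is a link}.\end{cases}$$

We extend $\nu$, $\omega$ and $\mu$ to finite sets of facts by summation. For every such set $R$ we have $\omega(R)\le1$ and $\mu(R)\ge(0,\omega(R))$.

**Definition 5 (Distance between profiles)** For profiles $X$ and $Y$, let

$$q(X,Y)=\begin{cases}
(0,0)&\text{if }X\subseteq Y,\\
\max\{s(X)-s(X\cap Y),(0,1)\}&\text{if }X\not\subseteq Y\text{ and }X\text{ is atomic},\\
\mu(X\setminus Y)&\text{otherwise.}
\end{cases}$$

Let $D(X)$ be the finite set of triples $(j,\varphi,\psi)$ such that $X$ violates the rule $j$ and $\varphi,\psi\in X$. Give such a triple the weight $5\nu(\psi)$, and let $\beta(X,Y)$ be the total weight of the symmetric difference $D(X)\triangle D(Y)$. Then

$$\delta(X,Y)=q(X,Y)+q(Y,X)+(0,\beta(X,Y)).$$

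Thus generalising an atom is charged as in $d_a$, while generalising a non-atomic profile is cheaper. The term $\beta$ vanishes on atoms and prevents the cheaper steps from being used as a shortcut. The identity $q(X,Y)=q(X,X\cap Y)$, which leads to (C1), is known as invariance in the study of quasi-metrics on semilattices [2].

**Definition 6 (Distance between clauses)** Give each written clause $G$ the weight

$$\lambda(G)=2^{-\nu(G)-1}\min\{\omega(\varphi):\varphi\in T(G)\}.$$

Let $S(A,B)$ be the set of written clauses $G$ that satisfy $T(G)\subseteq T(A)\cap T(B)$ and subsume exactly one of $A$ and $B$. Let $r(A,B)$ be its total weight. Then

$$d(A,B)=\delta(T(A),T(B))+(0,r(A,B)).$$

**Proposition 1 (Main result)** *The function $d$ is a metric on $\mathcal C$ with the following properties.*

1. *It coincides with $d_a$ on $\mathcal U$.*
2. *It is compatible with the lgg.*
3. *Every subset of $\mathcal C$ that is closed under specialisation, including $\mathcal C$ itself, is $(2,0)$-connected.*
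4. *For clauses of total length $n$, the first coordinate of $d$ is computable in polynomial time. The second is computable within $2^{-b}$ in time $\mathrm{poly}(n,b)\cdot n^{\log_2b}$, for every integer $b\ge1$.*

**Proof 1** The series defining $r$ converges, since $\sum_G2^{-\nu(G)-1}\le\frac12$. Clearly $d$ is well defined on $\mathcal C$, symmetric and non-negative, and $d(A,A)=(0,0)$. Suppose that $A\not\preceq B$. If $T(A)\ne T(B)$, then $\delta(T(A),T(B))$ is positive. Otherwise $A\in S(A,B)$, so $r(A,B)>0$. Hence distinct classes are at positive distance.

We prove the triangle inequality and (C2) together. Given $A,B,C$, put $R=(T(A)\cap T(B))\setminus T(C)$. Proposition 9 gives

$$\delta(T(A),T(C))+\delta(T(C),T(B))-\delta(T(A),T(B))\ge(0,\omega(R)).$$

Let $G\in S(A,B)$. If $T(G)\cap R=\emptyset$, then $T(G)\subseteq T(C)$, so $G$ belongs to $S(A,C)$ or to $S(C,B)$. If $T(G)\cap R\neq\emptyset$, then $\lambda(G)\le2^{-\nu(G)-1}\omega(R)$. The clauses of this second kind therefore weigh at most $\omega(R)/2$ in total, and

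$$d(A,C)+d(C,B)-d(A,B)\ge(0,\omega(R)/2).$$

This is the triangle inequality, and it is strict if $R\ne\emptyset$.

Put $M=A\wedge B$, and suppose that $R=\emptyset$ but $M\not\preceq C$. Then $S(A,B)\subseteq S(A,C)\cup S(C,B)$. Moreover, $T(M)=T(A)\cap T(B)\subseteq T(C)$, so $M\in S(A,C)\setminus S(A,B)$. The inequality is again strict. This proves (C2).

For (C1), observe that $S(A,B)$ is the disjoint union of $S(A,M)$ and $S(M,B)$. Hence $r(A,B)=r(A,M)+r(M,B)$. The corresponding identity for $\delta$ is part of Proposition 9.

For item 1, let $a,b\in\mathcal U$. By Proposition 5(2), every $G$ with $T(G)\subseteq T(a)\cap T(b)$ subsumes both $a$ and $b$, so $r(a,b)=0$. The term $\beta$ vanishes by Proposition 6. Finally, Proposition 5(3) gives $q(T(a),T(b))=size(a)-size(a\wedge b)$.

For item 3, note that the first coordinate of $d(A,B)$ is the number of marks that belong to exactly one of $A$ and $B$. Let $A$ and $B$ lie in a set closed under specialisation. Starting from $A$, choose a missing mark of $A\cup B$ with a shortest position. Add a literal having just this mark and the marks above it, with fresh variables elsewhere. This step adds exactly one mark. Repeat until no mark is missing, and then move to $A\cup B$. Every step has first coordinate at most 1, and $A$ subsumes every clause visited. The same procedure joins $B$ to $A\cup B$.

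For item 4, the profiles have $O(n^2)$ facts, each of polynomial length, and violate polynomially many rules. Thus $\delta$ can be computed exactly in polynomial time. To approximate $r$, keep only the clauses $G$ with $\nu(G)\le b$. The remaining ones weigh less than $2^{-b}$. At most $b$ clauses are kept, each with at most $\log_2b$ literals. Subsumption is tested by trying the at most $n^{\log_2b}$ assignments of these literals to literals of $A$ or of $B$. ∎

Exact evaluation is hard for every metric on $\mathcal C$ once there is a binary predicate. Indeed, write graphs as clauses with one variable per vertex. The disjoint union of a graph $H$ and a triangle is equivalent to the triangle iff $H$ is 3-colourable. This classical reduction (cf. [3]) shows that testing for distance zero is NP-hard.

### 4.2 The pattern language and the cost function

We use two languages. The language $\mathcal L$ of logic programs consists of all finite sets of clauses, and $\mathcal L_1$ consists of the programs with one clause. As in [6], $Set(p)$ may be the set of logical consequences of $p$. We also allow coverage by subsumption, where $Set(p)$ is the set of clauses subsumed by some clause of $p$.

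Under either reading, $Set(p)$ contains $p$ and is closed under specialisation, so it is $(2,0)$-connected. In addition,

$$p\subseteq Set(p')\quad\Longrightarrow\quad Set(p)\subseteq Set(p').\tag{1}$$

The cost may be any monotone function. This includes the cost used for clauses in [6], which is a constant plus the sum of the distances from the examples to the complement of $Set(p)$.

### 4.3 Computing mg operators

For $|E|\ge2$ and a nerve $N$ of $E$, define

$$\Delta_N(E)=\{lgg(e,e'):e\text{ and }e'\text{ are neighbours in }N\}.$$

**Proposition 2** *Let $E$ be a finite set of at least two elements of $(\mathcal C,d)$, and let the cost be monotone.*

1. *Under either reading of coverage, $\Delta_N(E)$ is the least pattern of $\mathcal L$ that is distance-based along $N$. Hence $\Delta_N$ is an mg operator relative to $N$, and the lgg of two clauses is an mg operator in $\mathcal L$.*
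2. *Under either reading, some pattern of minimum cost among all distance-based patterns of $\mathcal L$ has at most $|E|-1$ clauses.*
3. *Suppose that coverage is by subsumption, or that the clauses of $E$ are non-recursive. Then $\{lgg(E)\}$ is distance-based along every nerve and is the least distance-based pattern of $\mathcal L_1$. In these cases the lgg is an mg operator in $\mathcal L_1$, with no nerve prescribed.*

**Proof 2** By (C2), $\Delta_N(E)$ is distance-based along $N$. By (C1), any pattern that is distance-based along $N$ covers every clause of $\Delta_N(E)$. Item 1 follows from (1), together with the fact that a two-element set has only one nerve.

Every nerve contains a spanning tree. By item 1, every distance-based pattern therefore costs at least as much as $\Delta_N(E)$ for some tree $N$. The cheapest of these finitely many patterns proves item 2.

For item 3, $lgg(E)$ subsumes $e\wedge e'$ for all $e,e'\in E$, so it is distance-based along every nerve by (C2). Let $\{G\}$ cover $E$. It suffices to show that $G\preceq e$ for each $e\in E$, because then $G\preceq lgg(E)$ and (1) applies. This is immediate for coverage by subsumption.

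For logical consequence it is a known fact [8], and we recall the argument. Ground the non-recursive clause $e$ with fresh constants, obtaining $e^*$. Every signed predicate of $G$ occurs in $e$. Otherwise we could make all literals with that signed predicate true while falsifying $e^*$. Now take a Herbrand interpretation in which, for each signed predicate of $e$, the false ground literals are exactly those in $e^*$. It exists because $e$ is non-recursive. It falsifies $e$, and hence some ground instance of $G$. That instance is contained in $e^*$, so $G\preceq e$. ∎

Since $d$ extends $d_a$ and atoms are non-recursive, item 3 contains the theorem for atoms [6, Proposition 8]. The operator $\Delta_N$ has one clause of at most $|e||e'|$ literals per edge. It is computed in polynomial time without evaluating any distance.

**Example 1** For $A=\{p(a),q(a)\}$ and $B=\{p(b),q(b)\}$, the least distance-based program under $d$ is the single clause $\{p(X),q(X)\}$. By (C2), the clause $\{p(a),q(b)\}$ is no longer between $A$ and $B$.

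**Example 2** Let $p$ have $n^2$ arguments, indexed by pairs $(x,y)$ with $1\le x,y\le n$. At argument $(x,y)$, the atom $l_i$ has the constant $c_{xy}$ if $x=i$, and $a_{xy}$ otherwise. The atom $l'_j$ has $c_{xy}$ if $y=j$, and $b_{xy}$ otherwise. Then $lgg(l_i,l'_j)$ has $c_{ij}$ at $(i,j)$ and distinct variables elsewhere.

All $n!$ bijections between $\{l_1,\dots,l_n\}$ and $\{l'_1,\dots,l'_n\}$ are optimal matchings. The operator of [6] for the matching distance thus returns $n!$ clauses, none subsuming another. Under $d$, the *mg* pattern is one clause with $n^2$ literals.

**Example 3** Without the hypothesis of item 3, the *lgg* need not be least. Let $C_1=\{p(f(X)),\neg p(X)\}$, $C_2=\{p(f(f(Y))),\neg p(Y)\}$ and $E=\{C_1,C_1\cup C_2,C_2\}$. Since $C_1\models C_2$, the pattern $\{C_1\}$ is distance-based, under logical consequence, along the path with centre $C_1\cup C_2$. However, it does not entail $lgg(E)=\{p(f(U)),\neg p(W)\}$.

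## 5 Monotone distances for clauses

The metric $d$ treats atomic and non-atomic profiles differently, and one might hope for a more regular extension. A weak regularity condition is the following.

**Definition 7 (Monotone metric)** A metric $d'$ on $\mathcal C$ is *monotone* if $A\preceq B\preceq C$ implies $d'(A,B)\le d'(A,C)$ and $d'(B,C)\le d'(A,C)$.

**Proposition 3** *Suppose that the signature has a binary predicate, a binary function symbol and two constants. Then no monotone metric on $\mathcal C$ extends $d_a$ and is compatible with the lgg.*

**Proof 3** Let $d'$ be such a metric. Writing $*$ for a fresh variable at each occurrence, put

$$\begin{aligned}
z&=p(f(a,b),f(a,b)),& l&=p(f(a,b),f(*,*)),\\
a_1&=p(f(a,b),f(a,*)),& a_2&=p(f(a,b),f(*,b)),\\
y&=p(*,f(a,b)),& o&=p(*,f(*,*)).
\end{aligned}$$

Let $w=p(W,W)$, $M=\{l,w\}$ and $A_i=\{a_i,w\}$. Then $o\preceq l\preceq M\preceq A_i\preceq z$ and $a_i\preceq A_i$. After deleting redundant literals $p(*,*)$, Plotkin's construction gives

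$$A_1\wedge a_2=A_2\wedge a_1=l,\qquad M\wedge y=o,\qquad A_1\wedge A_2=M.$$

Put $\tau=(1,-1)$. The distances between atoms that we need are

$$d'(l,a_i)=d'(a_i,z)=\tau,\qquad d'(o,y)=2\tau,\qquad d'(o,l)=d'(y,z)=(3,-1).$$

Monotonicity gives $d'(A_i,z)\le\tau$. By (C1),

$$d'(A_1,l)+\tau=d'(A_1,a_2)\le d'(A_1,z)+d'(z,a_2)\le2\tau.$$

So $d'(A_1,l)\le\tau$, and likewise $d'(A_2,l)\le\tau$. Using (C1) and monotonicity again,

$$d'(M,o)+2\tau=d'(M,y)\le d'(M,z)+d'(z,y)=d'(M,z)+d'(o,l)\le d'(M,z)+d'(o,M).$$

So $d'(M,z)\ge2\tau$, and $d'(M,A_i)\ge d'(M,z)-d'(A_i,z)\ge\tau$. Therefore

$$d'(A_1,A_2)=d'(A_1,M)+d'(M,A_2)\ge2\tau\ge d'(A_1,l)+d'(l,A_2).$$

Thus $l$ is between $A_1$ and $A_2$. But $M\not\preceq l$, because $w\not\preceq l$. This contradicts (C2). ∎

For these signatures, it follows that no metric of the form $d'(A,B)=\sigma(A)+\sigma(B)-2\sigma(A\wedge B)$ extends $d_a$. To see this, note that such a metric is monotone and satisfies (C1), and that $\sigma$ must be strictly increasing. The triangle inequality from $A\wedge C$ to $B\wedge C$ through $C$ reads

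$$\sigma(A\wedge C)+\sigma(B\wedge C)\le\sigma(C)+\sigma(A\wedge B\wedge C).$$

If $C$ is between $A$ and $B$, the left side equals $\sigma(C)+\sigma(A\wedge B)$. This forces $A\wedge B\preceq C$, so (C2) holds too and Proposition 3 applies.

Monotonicity can be recovered by keeping only the first coordinate of $d_a$. The next construction is an instance of the standard method of weighting separating properties (cf. [10, 11, 13, 17]).

**Proposition 4** *There is a monotone metric on $\mathcal C$ that is compatible with the lgg and has the same first coordinate as $d$.*

**Proof 4** As second coordinate take $\sum2^{-\nu(G)}$, over the written clauses $G$ that subsume exactly one of $A$ and $B$. This is positive for distinct classes. Each coordinate is a weighted symmetric difference of sets (of marks, or of generalisations), and $\wedge$ intersects these sets. This gives the triangle inequality, monotonicity and (C1). If $C$ is between $A$ and $B$, equality in the second coordinate forces every common generalisation of $A$ and $B$ to subsume $C$, which is (C2). ∎

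## 6 Conclusions and future work

The distance between atoms extends to all clauses in such a way that $lgg(A,B)$ is the most general clause between $A$ and $B$. The counterexample of [6] is therefore due to the matching construction rather than to $d_a$. The resulting *mg* operators keep shared variables and need no bound on the size of atoms. Relative to a nerve, they are computed in polynomial time. The price is a second coordinate that is not monotone, and Proposition 3 shows that this is unavoidable for the signatures considered there.

Two questions remain open. We do not know whether a compatible extension can take integer values in both coordinates. Nor do we give an efficient way to choose the best tree in Proposition 2(2). It would also be useful to compare $d$ and the metric of Proposition 4 experimentally in conceptual clustering.

## 7 Appendix

Here we prove the properties of profiles used in Proof 1. None of these proofs depends on Propositions 1–4.

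**Proposition 5**

1. *If $A\preceq B$, then $T(A)\subseteq T(B)$. For all clauses, $T(A\wedge B)=T(A)\cap T(B)$.*
2. *If $a\in\mathcal U$ and $T(C)\subseteq T(a)$, then $C\preceq a$.*
3. *For $a\in\mathcal U$, $s(T(a))=size(a)$. If $X\subseteq Y$ are profiles, then $s(X)\le s(Y)$. If they are also atomic and distinct, then $s(Y)-s(X)\ge(0,1)$.*

*In particular, profiles are closed under intersection, and so are atomic profiles.*

**Proof 5** Substitutions preserve marks and links. This gives the first claim, and hence $T(A\wedge B)\subseteq T(A)\cap T(B)$. Conversely, let $l\in A$ and $l'\in B$ share a position $u\neq\varepsilon$. They have the same symbols above $u$, so $lgg(l,l')|_u=lgg(l|_u,l'|_u)$. Common marks therefore survive in $A\wedge B$, and this is also clear for marks at the root. If a term $t$ occurs at $u$ and $v$ in $A$, and $t'$ does so in $B$, then $lgg(t,t')$ occurs at $u$ and $v$ in $A\wedge B$. So common links survive too.

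For item 2, if $a=\square$, then $C$ has no marks and is empty. Otherwise map each variable of $C$ to $a|_u$, where $u$ is any position at which it occurs. This is well defined because the links of $C$ are links of $a$. Since the marks of $C$ are marks of $a$, the substitution maps every literal of $C$ to $a$.

For item 3, the leaves of a literal are its variable positions, and a variable with $m$ occurrences gives $m^2$ links. Also $s(T(\square))=(0,1)$. Now let $X\subseteq Y$. If $P(X)\ne P(Y)$, the first coordinate of $s$ increases. Otherwise the leaves coincide and $L(X)\subseteq L(Y)$. Finally, an element of $\mathcal U$ is determined by its marks and the links between its leaves. ∎

**Proposition 6** *A profile is atomic iff it violates no rule.*

**Proof 6** Atomic profiles clearly satisfy (R1)–(R5). Let $X$ violate no rule. If it has no marks, it is $T(\square)$. Otherwise, by (R1), its marks are those of a single literal $a$ whose variables remain to be named. The links of $X$ form a reflexive and symmetric relation on its positions, which is transitive by (R2). Give two leaves the same variable iff they are linked.

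We show, by induction on the height of $a|_u$, that $(u,v)\in X$ iff $a|_u=a|_v$. If $u$ is a leaf, every position linked to it is a leaf by (R3) and symmetry, and the claim holds by construction. Suppose that $u$ has the mark $f$. If $(u,v)\in X$, then (R3), (R4) and the induction hypothesis give $a|_u=a|_v$. The converse follows from the induction hypothesis and (R5). Hence $X=T(a)$. ∎

The last inequality below is the one underlying the triangle inequality for $d_a$. We need to know that it fails by a controlled amount when one of the profiles is not atomic.

**Proposition 7** *Let $Z$ be an atomic profile and let $X,Y\subseteq Z$ be profiles. Put $m=|P(Z)\setminus P(X)|$.*

1. *$|L(X)\setminus L(Z)|\le m^2$. In particular, $s(Z)-s(X)\ge(m,-m^2)$.*
2. *If $X$ is atomic, then $s(X)+s(Y)\le s(Z)+s(X\cap Y)+(0,m^2)$.*
3. *If $X$ and $Y$ are atomic, then $s(X)+s(Y)\le s(Z)+s(X\cap Y)$.*

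**Proof 7** By (R3) for $Z$, both ends of a link in $L(X)\setminus L(Z)$ carry a mark of $Z$. These marks are not in $X$, so there are at most $m$ choices for each end. This proves item 1.

If $P(X)\cup P(Y)\ne P(Z)$, items 2 and 3 hold strictly in the first coordinate. Assume then that $P(X)\cup P(Y)=P(Z)$, so that only the second coordinates need comparing. Write $Z=T(z)$ and $X=T(x)$ with $x,z\in\mathcal U$. We construct an injection

$$\iota:L(Y)\setminus X\longrightarrow L(Z)\setminus X.$$

Let $(u,v)\in L(Y)\setminus X$. Then $z|_u=z|_v$. If this is a variable, put $\iota(u,v)=(u,v)$. Otherwise, the marks of $Z$ at or below $u$ and $v$ are absent from $Y$, so they all belong to $X$. Thus $x|_u$ and $x|_v$ differ from $z|_u$ only in the names of variables. They are distinct, since $(u,v)\notin X$. Hence there is a non-empty suffix $\gamma$ such that $x$ has distinct variables at $u\gamma$ and $v\gamma$, while $z$ has equal variables there. Put $\iota(u,v)=(u\gamma,v\gamma)$, and call this pair *moved*. The map is injective because a position has at most one leaf of $Y$ as a prefix.

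Since $L(Y)\cap X\subseteq L(X\cap Y)$, the injection and item 1 give

$$|L(Y)|\le|L(X\cap Y)|+|L(Z)\setminus X|,\qquad |L(X)|\le|L(Z)\cap X|+m^2.$$

Adding these inequalities proves item 2.

If $Y$ is also atomic, there is likewise an injection $\iota':L(X)\setminus Y\to L(Z)\setminus Y$. A pair in both images would belong to neither $X$ nor $Y$, so it would have been moved by both maps. But the ends of a pair moved by $\iota$ lie strictly below leaves of $Y$, whereas those of a pair moved by $\iota'$ are leaves of $Y$. The images are therefore disjoint, and

$$|L(Y)\setminus X|+|L(X)\setminus Y|\le|L(Z)\setminus(X\cap Y)|.$$

The sets $L(Y)\cap X$ and $L(X)\cap Y$ have their union in $L(X\cap Y)$ and their intersection in $L(Z)\cap X\cap Y$. Hence

$$|L(Y)\cap X|+|L(X)\cap Y|\le|L(X\cap Y)|+|L(Z)\cap X\cap Y|.$$

Adding the last two inequalities proves item 3. ∎

For the rest of the Appendix, fix a profile $Z$ and write

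$$g(X,Y)=q(X,Z)+q(Z,Y)-q(X,Y).$$

By Proposition 5, $q(X,Y)$ does not increase when $Y$ grows, and it equals $s(X)-s(X\cap Y)$ when both profiles are atomic.

**Proposition 8** *Let $X,Y,Z$ be profiles. Put $R=(X\cap Y)\setminus Z$ and $m=|P(Z)\setminus P(X)|$.*

1. *If $Y$ is not atomic, then $g(Y,X)\ge\mu(R)$. If in addition $Z$ is atomic, then $g(Y,X)\ge\mu(R)+(0,m^2)$.*
2. *If $X$ and $Z$ are atomic, then $g(X,Y)\ge-(0,m^2)$. If $Y$ is atomic too, then $g(X,Y)\ge\mu(R)$.*
3. *If $X$ is atomic and $Z$ is not, then $g(X,Y)\ge-(0,4\nu(Z))$. If in addition $Z\subseteq Y$, then $g(X,Y)\ge(0,0)$.*

**Proof 8** We first show that, for an atomic profile $U$ and any profile $W$,

$$q(U,W)\ge\mu(U\setminus W)+(0,h^2),\qquad\text{where }h=|P(U)\setminus P(W)|.\tag{2}$$

If $U\subseteq W$, both sides vanish. If $U\not\subseteq W$ and $h=0$, then $\mu(U\setminus W)\le(0,1)\le q(U,W)$. If $h\ge1$, we use that $h$ distinct positive integers sum to at least $h(h+1)/2$. With Proposition 7(1), this gives

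$$\mu(U\setminus W)+(0,h^2)\le(h,\,1-2h(h+1)+h^2)\le(h,-h^2)\le q(U,W).$$

*Item 1.* Counting each fact separately gives

$$\mu(Y\setminus Z)+\mu(Z\setminus X)-\mu(Y\setminus X)=\mu(R)+\mu(Z\setminus(X\cup Y)).$$

Hence $g(Y,X)\ge\mu(R)+q(Z,X)-\mu(Z\setminus X)$. The last difference is zero if $Z$ is not atomic. Otherwise it is at least $(0,m^2)$, by (2).

*Item 2.* Apply Proposition 7(2) to $X\cap Z$ and $Y\cap Z$:

$$\begin{aligned}
q(X,Z)+q(Z,Y)&\ge s(X)-s(X\cap Z)+s(Z)-s(Y\cap Z)\\
&\ge s(X)-s(X\cap Y\cap Z)-(0,m^2)\\
&\ge s(X)-s(X\cap Y)-(0,m^2).
\end{aligned}$$

If $X\not\subseteq Y$, then $X\not\subseteq Z$ or $Z\not\subseteq Y$, so the left side is also at least $(0,1)$. This proves the first bound. If $Y$ is atomic, Proposition 7(3) removes the term $(0,m^2)$. Then (2) gives

$$g(X,Y)\ge s(X\cap Y)-s(X\cap Y\cap Z)=q(X\cap Y,Z)\ge\mu(R).$$

*Item 3.* If $Z\subseteq Y$, then $q(X,Y)\le q(X,Z)$, which gives the second claim. In general, put $h=|P(Z)\setminus P(Y)|$. We have $q(X,Y)\le s(X)-s(X\cap Y\cap Z)+(0,1)$ and $q(X,Z)\ge s(X)-s(X\cap Z)$. Therefore

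$$q(X,Y)-q(X,Z)\le s(X\cap Z)-s(X\cap Y\cap Z)+(0,1)\le(h,|\Lambda(Z)|+1).$$

On the other hand, $q(Z,Y)=\mu(Z\setminus Y)\ge(h,-4\nu(P(Z)))$. Since $\Lambda(Z)$ is not empty, $|\Lambda(Z)|+1\le4\nu(\Lambda(Z))$, and the first claim follows. ∎

**Proposition 9** *For all profiles $X,Y,Z$, with $R=(X\cap Y)\setminus Z$,*

$$\delta(X,Y)=\delta(X,X\cap Y)+\delta(X\cap Y,Y),$$

$$\delta(X,Z)+\delta(Z,Y)-\delta(X,Y)\ge(0,\omega(R)).$$

**Proof 9** A triple belongs to $D(X)$ iff certain facts are in $X$ and one conclusion is not. Hence

$$D(X)\cap D(Y)\subseteq D(X\cap Y)\subseteq D(X)\cup D(Y),$$

and so $\beta(X,Y)=\beta(X,X\cap Y)+\beta(X\cap Y,Y)$. We also have $q(X,Y)=q(X,X\cap Y)$ and $q(X\cap Y,X)=(0,0)$, and the same with $X$ and $Y$ exchanged. This proves the identity.

The left side of the inequality is $\Gamma=g(X,Y)+g(Y,X)+(0,\eta)$, where $\eta=\beta(X,Z)+\beta(Z,Y)-\beta(X,Y)$. The number $\eta$ is at least twice the weight of $D(Z)\setminus(D(X)\cup D(Y))$, and in particular $\eta\ge0$. It suffices to show that $\Gamma\ge\mu(R)$ or $\Gamma\ge(0,1)$. Up to exchanging $X$ and $Y$, there are five cases.

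1. *Neither $X$ nor $Y$ is atomic.* Proposition 8(1), applied in both directions, gives $\Gamma\ge2\mu(R)$.

2. *All three profiles are atomic.* Proposition 8(2), applied in both directions, gives $\Gamma\ge2\mu(R)$.

3. *$X$ and $Z$ are atomic, and $Y$ is not.* The terms $(0,m^2)$ in Proposition 8(1) and 8(2) cancel, so $\Gamma\ge\mu(R)$.

4. *$X$ is atomic, and $Y$ and $Z$ are not.* Here $g(Y,X)\ge\mu(R)$. If $Z\subseteq Y$, then $g(X,Y)\ge(0,0)$ and we are done. Otherwise choose $\varphi\in Z\setminus Y$ and, by Proposition 6, a rule $j$ violated by $Z$. For every $\psi\in Z$, the triple $(j,\varphi,\psi)$ lies in $D(Z)\setminus D(Y)$, while $D(X)$ is empty. Thus $\eta\ge10\nu(Z)$. By Proposition 8(3), $\Gamma\ge\mu(R)$.

5. *$X$ and $Y$ are atomic, and $Z$ is not.* Now $D(X)$ and $D(Y)$ are both empty. The same triples, with any $\varphi\in Z$, give $\eta\ge10\nu(Z)$. Proposition 8(3), applied in both directions, gives $\Gamma\ge(0,2\nu(Z))\ge(0,1)$. ∎
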